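# Global Following of Closed Paths Without a Virtual Coordinate: Sharp Relative-Degree Thresholds for Globally Linearizable Flat Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** No guiding vector field on $\mathbb R^n$ steers every initial position onto and around a closed path. Flatness-based geometric control avoids this obstruction by adding a virtual coordinate. This paper determines when that coordinate can be dropped. We consider flat systems with $n\ge2$ outputs, uniform relative degree $\rho$, no internal dynamics and an everywhere invertible decoupling matrix, together with smooth closed paths without self-tangencies. A smooth memoryless feedback under which every solution is bounded, converges to the path and traverses it exists if and only if $\rho\ge2$. Such a feedback can confine the eventual speed to a prescribed interval if and only if $\rho\ge4$. It can give the first $j\ge1$ derivatives of the position an ultimate bound independent of the initial state if and only if $\rho\ge j+3$. The constructed feedback gives each solution a prescribed exponential rate of convergence to the path. No such feedback converges uniformly on all bounded sets of initial states.

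## I. INTRODUCTION

Patrolling a perimeter, orbiting a target and lapping a race track all require a vehicle to reach a closed curve and keep moving along it. Since no schedule is prescribed, the most economical controller is a memoryless function of the state. Ideally it is smooth and works from every initial condition.

Guiding vector fields (GVFs) are memoryless, but they cannot be globally convergent for closed paths in $\mathbb R^n$ [3]. The singularity-free GVF of [2] restores global convergence by integrating a virtual coordinate. Recent work on prescribing the physical speed keeps this coordinate [4].

Flatness-based geometric control (FGC), introduced by van Gool, de Marina, Jayawardhana and Ahmed [1], carries both kinds of field over to flat systems of relative degree $\rho$. With an ordinary GVF, convergence is conditional on a gradient bound along the trajectory. With the virtual coordinate, that bound holds globally. The remedy is the same for every $\rho$.

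A system with $\rho\ge2$, however, already has states besides its position. This paper asks whether they can replace the virtual coordinate. Two classical results suggest that they cannot. An asymptotically stable periodic orbit never attracts all of a Euclidean space [5], and a flow on such a space has an equilibrium whenever one compact set meets every forward orbit [6], [7]. In line with this, transverse feedback linearization is local [8], and the global memoryless law of [9] concerns a unicycle, whose state space already contains a circle.

Neither result excludes convergence to a non-compact family of motions along the same path, and this is the route taken here. The closest precedents are in dynamical systems: the equilibrium-free flows with bounded orbits of Jones and Yorke [10], and Wilson's plugs, which trap open sets of orbits [11]. Those constructions choose the vector field freely. Here, feedback reaches only the highest derivative, and every limit set must lie over one given curve. We know of no earlier memoryless law with these properties.

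The contributions concern globally linearizable systems with at least two outputs, and smooth closed paths without self-tangencies. They are (i) a smooth memoryless law, for every $\rho\ge2$, under which all solutions are bounded and follow the path, (ii) the exact threshold $\rho\ge j+3$ for a common ultimate bound on $j\ge1$ derivatives of the position, and (iii) a proof that no such law converges uniformly on all bounded sets. The construction is an existence proof and gives no closed-form controller.

Section II fixes the setting. Section III constructs the feedback, and Section IV proves the matching lower bounds. Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

The position is $\xi\in\mathbb R^n$, with $n\ge2$. We write $D=d/dt$ and $\xi^{(i)}=D^i\xi$. Smooth means $C^\infty$, and balls are closed.

### B. Flat Systems and Closed Paths

Consider
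$$\xi^{(\rho)}=F(x)+G(x)u,\qquad x=(\xi,\dots,\xi^{(\rho-1)})\in\mathbb R^N,\quad N=n\rho, \tag{1}$$
where $F,G$ are smooth and $G$ is invertible everywhere. This is the setting of [1] without internal dynamics.

The path $\mathcal P$ is the image of a smooth unit-speed curve $f:\mathbb R/L\mathbb Z\to\mathbb R^n$. We assume that distinct passes through the same point have non-parallel tangents. There are then finitely many crossings.

A *lap* is the periodic orbit in $\mathbb R^N$ of a motion $\xi=f(w)$, $\dot w=v(w)$, where $v$ is smooth, positive and $L$-periodic.

**Definition 1 (Global Following).** A smooth feedback $u(x)$ *follows $\mathcal P$ globally* if every closed-loop solution is bounded on $[0,\infty)$ and satisfies $\xi(t)-f(w(t))\to0$ for some continuous $w(t)\to+\infty$. It *bounds $j$ derivatives* if there is one constant $M$ such that every solution has $\limsup_{t\to\infty}|\xi^{(i)}(t)|\le M$ for $1\le i\le j$.

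A feedback that follows $\mathcal P$ globally has no closed-loop equilibrium.

### C. Equilibria and Gluing

**Lemma 1 (Fixed Points [6], [7]).** *If a compact set meets every forward orbit of a continuous flow on $\mathbb R^N$, then the flow has an equilibrium.*

This applies to any smooth vector field, since a positive rescaling makes the field complete.

Two elementary operations will be used repeatedly. Let $W$ be a smooth function of the state.

*Gluing.* The derivative $\dot W$ is affine in $u$. Feedbacks with $\dot W>0$ can therefore be combined by a partition of unity, as in [12].

*Smoothing a switch.* Suppose a compact family of solutions crosses a level set of $W$, where the law switches between two smooth feedbacks, both with $\dot W>0$ near the crossing points. Interpolate between them in a layer of levels of thickness $\delta$. The layer is crossed in time $O(\delta)$ at bounded velocity, so the solutions change by $O(\delta)$ on bounded time intervals.

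## III. PROPOSED FEEDBACK: MEMORYLESS GLOBAL PATH FOLLOWING

**Theorem 1 (Convergence to the Path).** *Consider (1) and $\mathcal P$ as above, with $\rho\ge2$. Fix $\lambda,v_0,\varepsilon>0$ and a ball $\mathcal B_0\subset\mathbb R^N$. There is a smooth feedback that follows $\mathcal P$ globally and has the following properties.*

1. *Every solution converges to a lap, and almost every solution converges to an exponentially stable lap.*
2. *$\operatorname{dist}(\xi(t),\mathcal P)\le C(x(0))e^{-\lambda t}$, where $C$ is finite everywhere and bounded on $\mathcal B_0$.*
3. *$\int_0^\infty\operatorname{dist}(\xi(t),\mathcal P)\,dt$ is bounded on every bounded set of initial states.*
4. *If $\rho\ge4$, every limit lap satisfies*
$$|\dot w-v_0|\le\varepsilon,\qquad |w^{(i)}|\le\varepsilon\quad(2\le i\le\rho-3). \tag{2}$$

The construction starts from a feedback under which all solutions escape to infinity. The solutions from a given ball are focused close to a single point, and then led into a trap around a distant lap. This is repeated for larger and larger balls. A function that increases outside the traps excludes all other limit sets.

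### A. An Energy Function and the Reference Laps

Fix a vector $m\ne0$, to be specified below, and put
$$S=(D+1)^{\rho-2}\xi,\qquad \eta=(\xi,\dots,\xi^{(\rho-3)}),\qquad q=\dot S-m.$$
The variable $\eta$ is absent if $\rho=2$. These are affine coordinates on $\mathbb R^N$, and in this section $x=(\eta,S,q)$. After an invertible change of input, (1) reads
$$\dot\eta=A_\eta\eta+B_\eta S,\qquad \dot S=m+q,\qquad \dot q=u, \tag{3}$$
with $A_\eta$ Hurwitz. Define
$$W_0=m\cdot S+\tfrac12|q|^2,\qquad\text{so that}\qquad \dot W_0=|m|^2+q\cdot(m+u).$$
The input $u_0=-m$, which we call *free fall*, gives $\dot W_0=|m|^2>0$.

For a unit vector $\tau$ and $E-m\cdot S>|m|^2/2$, the equation $m\cdot S+\frac12|v\tau-m|^2=E$ has exactly one positive root $v=V(S,\tau,E)$. This root is smooth, and $\partial_EV>0$.

For large integers $k$, define the lap $\Gamma_k$, with speed profile $v_k$, by
$$\begin{aligned}
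\rho=2:&\quad \dot w=V(f(w),f'(w),k),\\
\rho=3:&\quad \dot w=k,\\
\rho\ge4:&\quad w=v_0t+\omega^{5/2-\rho}\sin\omega t,\qquad \omega=2\pi kv_0/L.
\end{aligned} \tag{4}$$

**Lemma 2 (Escaping Laps).** *For a suitable $m$, we have $q\ne0$ on $\Gamma_k$ for all large $k$, and*
$$\min_{\Gamma_k}|x|\to\infty,\qquad \max_{\Gamma_k}|f'\cdot q|\to\infty.$$
*If $\rho\ge4$, then $\Gamma_k$ satisfies (2) strictly for large $k$.*

*Proof.* Along the path,
$$\xi^{(i)}=f'(w)w^{(i)}+\text{a polynomial in }\dot w,\dots,w^{(i-1)}\text{ with bounded coefficients}. \tag{5}$$
Hence a bound on the state bounds $\dot w,\dots,w^{(\rho-1)}$.

For $\rho=2,3$ the speed tends to infinity uniformly, and $f'\cdot q=\dot w-f'\cdot m$.

For $\rho\ge4$, the quantities in (2) are $O(\omega^{-1/2})$, while $|w^{(\rho-2)}|+|w^{(\rho-1)}|\ge\omega^{1/2}$ at all times. When $w^{(\rho-2)}=0$, all lower derivatives are bounded and $|w^{(\rho-1)}|=\omega^{3/2}$. At those times $|f'\cdot q|=\omega^{3/2}+O(1)$.

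For $\rho=2$, any $m\neq0$ gives $q\ne0$ when $k$ is large. For $\rho\ge3$ the laps do not depend on $m$. The values of $\dot S$ on all of them form a null set, because $n\ge2$, and we take $m$ outside it. ∎

Each $\Gamma_k$ belongs to a family of speed profiles. Let $v(w,\theta)=V(f(w),f'(w),k+\theta)$ if $\rho=2$, and $v(w,\theta)=(1+\theta)v_k(w)$ if $\rho\ge3$. For small $\mu\ge0$, the system
$$\dot w=v(w,\theta),\qquad \dot\theta=\theta^2-\mu$$
generates motions $\xi=f(w)$. Denote their state by $X_\mu(w,\theta)$. This map is smooth in all its arguments. Its $(\xi,\dot\xi)$-component is $(f(w),v(w,\theta)f'(w))$, which embeds a thin annulus around $\theta=0$, since $\partial_\theta v>0$ and $\mathcal P$ has no self-tangency.

### B. Traps

Near a lap we seek coordinates $(w,\theta,e)\in(\mathbb R/L\mathbb Z)\times\mathbb R\times\mathbb R^{N-2}$ and a feedback such that
$$\dot w>0,\qquad \dot\theta=\theta^2-\mu+Q,\qquad \dot Q\le-2\lambda Q,\qquad Q=e^\top\Pi(w)e, \tag{6}$$
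where $\Pi$ is smooth and positive definite.

**Definition 2 (Trap and Stage).** Given a smooth function $W$ and a smooth feedback, a *trap* is a compact set
$$\mathcal T=\{|\theta|\le\delta,\ Q\le\lambda\delta/2\},\qquad 0<\delta<\lambda/2,\quad 0<\mu<\delta^2,$$
near which (6) holds, $W=c+\theta$ for a constant $c$, and $\xi=f(w)$ on $\{e=0\}$. It contains the two laps $\{e=0,\ \theta=\pm\sqrt\mu\}$, which must satisfy (2) if $\rho\ge4$. Its faces $\theta=-\delta$ and $\theta=\delta$ are the *bottom* and the *top*.

A *stage* is a smooth pair $(W,u)$ that equals $(W_0,u_0)$ outside a compact set and has finitely many traps, with disjoint ranges of $W$, such that $\dot W>0$ outside their interiors.

**Lemma 3 (Bounded Solutions of a Stage).** *In a stage, every solution visits each trap during at most one time interval. Solutions that remain in a compact set $\mathcal C$ spend a uniformly bounded total time outside the traps, and each converges to a lap in a trap. A solution that enters a trap through the bottom never leaves it.*

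*Proof.* By (6), a trap can be left only through the top. Since $\dot W>0$ on the whole level $W=c+\delta$, there is no return. During a visit, $W$ decreases by at most $2\delta$. Outside the traps, $\dot W$ has a positive lower bound on $\mathcal C$, while $W$ is bounded on $\mathcal C$. This gives the time bound, so the solution eventually stays in one trap. There $Q\to0$, and the scalar equation for $\theta$ forces $\theta\to\pm\sqrt\mu$.

On the bottom, $\theta+Q/\lambda<0$. Wherever this quantity vanishes in the trap, its derivative is at most $Q^2/\lambda^2-Q-\mu<0$. It therefore stays negative, and the top is never reached. ∎

The next lemma produces (6) while keeping $\theta$ compatible with $W_0$.

**Lemma 4 (Local Feedback).** *For large $k$ there is a smooth function $H_0(\eta,S)$ with the following property. Near $\Gamma=\Gamma_k$ there are coordinates and a feedback, both smooth in small $\mu\ge0$, such that (6) holds, $X_\mu$ parameterizes $\{e=0\}$, and $\theta=W_0+H_0$ when $\mu=0$.*

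*Proof.* First choose $H_0$ so that $J=W_0+H_0$ satisfies $J\circ X_0=\theta$. For $\rho=2$, take $H_0=-k$. For $\rho\ge3$, such an $H_0$ exists because $(\xi,\dot\xi)$ is a function of $(\eta,S)$ and embeds the annulus. We remain free to add any function of $\xi$ that vanishes on $\mathcal P$.

*Controllability at constant $J$.* Along $\Gamma$, put $d_i=\partial J/\partial\xi^{(i)}$, so that $d_{\rho-1}=q\ne0$. The variations $z_i$ of $\xi^{(i)}$ that preserve $J$ obey
$$\dot z_i=z_{i+1}\quad(i<\rho-1),\qquad \sum_{i=0}^{\rho-1}d_i\cdot z_i=0. \tag{7}$$
This is a linear system on moving hyperplanes. Its inputs are the $n-1$ components of $\dot z_{\rho-1}$ orthogonal to $q$.

Take a compact time interval $I$ on which $f'\cdot q\ne0$ and $\xi$ traces a short arc without crossings. Suppose (7) is not controllable on $I$. Then there is a smooth covector $\psi(t)$, nonzero on these hyperplanes, such that $\psi\cdot z$ is constant along all solutions. It annihilates the input directions, so $\psi_{\rho-1}$ is parallel to $q$. Subtracting a multiple of $(d_i)$, we may assume $\psi_{\rho-1}=0$.

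Differentiating $\psi\cdot z$ now gives $\dot\psi_i+\psi_{i-1}=\beta d_i$ for a smooth scalar $\beta$, where $\psi_{-1}=0$. Here $\beta\not\equiv0$, since otherwise $\psi=0$. Eliminating $\psi$ yields
$$\sum_{i=0}^{\rho-1}(-D)^i(\beta d_i)=0\quad\text{on }I. \tag{8}$$

Choose $g(\xi)$ vanishing on $\mathcal P$, with $\nabla g\ne0$ along the arc. Adding $\Lambda g$ to $H_0$ adds $\Lambda\beta\nabla g$ to the left side of (8). Since $\nabla g\perp f'$, the $f'$-component of (8) does not change. That component is a scalar linear equation with leading coefficient $\pm f'\cdot q\ne0$, so it confines $\beta$ to a finite-dimensional space independent of $\Lambda$. On that space $\beta\mapsto\beta\nabla g$ is injective. For large $\Lambda$, the modified equation (8) thus has only the zero solution, and (7) is controllable. Fix such a $\Lambda$.

*Coordinates and feedback.* The normal bundle of the annulus is orientable, hence trivial. We can therefore choose a tubular parameterization $\Phi_0(w,\theta,e)$ with $\Phi_0(w,\theta,0)=X_0(w,\theta)$ and $J\circ\Phi_0=\theta$. For small $\mu$, use $\Phi_\mu=\Phi_0+X_\mu-X_0$.

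Let $\bar u_\mu(w,\theta)$ be the input that generates the motions on $\{e=0\}$, and set
$$u=\bar u_\mu+K(w)e+\alpha q,$$
where $K(w)e$ is orthogonal to the value of $q$ on $\Gamma$. On $\Gamma$ and at $\mu=0$, we have $(\partial\theta/\partial q)\,q=|q|^2>0$. Hence a unique smooth scalar $\alpha$ enforces the equation for $\theta$ in (6). It vanishes on $\{e=0\}$, which is therefore invariant.

At $\mu=\theta=0$, the linearized equation for $e$ is $\dot e=(A+BK)e$. The periodic pair $(A,B)$ is independent of $\Pi$. Up to linear feedback, it is the quotient of (7) by the direction of motion, so it is controllable on $I$. Let $\Psi$ be the transition matrix of $A$. For large $\kappa>\lambda$, the weighted Gramian (cf. [13])
$$\Pi(t)^{-1}=\int_t^\infty e^{-2\kappa(s-t)}\Psi(t,s)B(s)B(s)^\top\Psi(t,s)^\top ds$$
is smooth, periodic and positive definite. Differentiation shows that $K=-\frac12B^\top\Pi$ gives $\dot Q=-2\kappa Q$ for the linearization. Regard $\Pi$ and $K$ as functions of $w$ along $\Gamma$.

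For all small $(\theta,\mu)$, the nonlinear $\dot Q$ vanishes to second order on $\{e=0\}$. By continuity, $\dot Q\le-2\lambda Q$ near $\Gamma$ for small $\mu$. ∎

### C. Focusing a Compact Set

A trap may be very thin, so solutions must be brought together before they are sent to it. It is essential that this happens in a region fixed before the trap is chosen.

**Lemma 5 (Focusing).** *Let $\mathcal K\subset\{W_0=a,\ m\cdot\dot S<0\}$ be compact, and let $b=a+2$. There are a compact set $\mathcal C$ and a point $x_1\in\mathcal C\cap\{W_0=b\}$ with the following property. For every neighborhood $\mathcal V$ of $x_1$, some smooth feedback with $\dot W_0>0$, equal to $u_0$ outside $\mathcal C\cap\{a\le W_0\le b\}$, carries $\mathcal K$ within $\mathcal C$ into $\mathcal V\cap\{W_0=b\}$.*

*Proof.* Where $m\cdot\dot S<0$, let $s=-m\cdot S$, let $y$ be the component of $S$ orthogonal to $m$, and put $p=\dot y/\dot s$ and $E=W_0$. Then $\dot s>0$ and
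$$E+s=\tfrac12|m|^2+\dot s+\tfrac12\dot s^2\big(|p|^2+|m|^{-2}\big).$$
Thus $(s,y,p,E)$ are coordinates for $(S,q)$, ranging over $E+s>|m|^2/2$. The input assigns $\dot p$ and $\dot E$ freely.

*Contracting $(S,q)$.* Fix $s_*>\max_{\mathcal K}s$ and put $\sigma=s_*-s$. Using singular gains of prescribed-time type [14], impose
$$\frac{dE}{ds}=\frac{a+1-E}{\sigma},\qquad \frac{dp}{ds}=-\frac{6p}{\sigma}-\frac{12y}{\sigma^2}.$$
Solutions from $\mathcal K$ satisfy $a+1-E=\sigma/\sigma(0)$ and $y=y_3\sigma^3+y_4\sigma^4$, with bounded coefficients. As $E\uparrow a+1$, they converge uniformly to $o=(s_*,0,0,a+1)$. They stay in a compact part of the chart, because $E+s$ increases. Hence $\dot s$ is bounded below, and both the elapsed time and $\eta$ are bounded.

*Contracting $\eta$.* In $S$-space, take a circle through the position of $o$, tangent to its velocity, and so small that $a+1-m\cdot S>|m|^2/2$ on it. Travel around it $\ell$ times at speed $V(S,\tau,E)$, where $\tau$ is the unit tangent and $E$ grows linearly in arclength from $a+1$ to $b$.

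This trajectory of the $(S,q)$-subsystem starts at $o$. It lies in a compact set independent of $\ell$, and its duration $T_\ell$ tends to infinity with $\ell$. It is embedded, since $E$ increases. Prolong it slightly and extend its input to a feedback of $(S,q)$ with $\dot W_0>0$ nearby.

Switch from the first feedback to the second at level $a+1-\delta$. For fixed $\ell$ and $\delta\to0$, the $(S,q)$-components of all solutions from $\mathcal K$ follow the reference arbitrarily closely. By (3), their $\eta$-components stay bounded independently of $\ell$. On level $b$, they differ by at most $C\|e^{A_\eta T_\ell}\|+o(1)$, with $C$ independent of $\ell$.

Letting $\ell\to\infty$ with suitable $\delta$, we obtain laws that keep these solutions in one compact set, while the diameter of the image of $\mathcal K$ tends to zero. Along a subsequence, the images converge to a point $x_1$. Let $\mathcal C$ be the closed unit neighborhood of that compact set. Finally, smooth the switches at levels $a$, $a+1-\delta$ and $b$, and glue to $u_0$ away from the solutions. ∎

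### D. Inserting a Trap

**Proposition 1 (Induction Step).** *Let $(W,u)$ be a stage and $\mathcal B$ a ball. There is a stage that agrees with $(W,u)$ on $\mathcal B$, has exactly one more trap, and keeps all solutions from $\mathcal B$ in one compact set.*

*Proof.* **Step 1: choice of the lap.** Enlarge $\mathcal B$ so that its interior contains the traps and the support of $(W,u)-(W_0,u_0)$. Take $a$ larger than the maxima of $W$ and $W_0$ on $\mathcal B$.

Let $\mathcal C_1$ be the union of the free falls from $\mathcal B$ up to level $W_0=a$, and let $\mathcal K$ be the set of their endpoints. Both sets are compact. A solution from $\mathcal B$ either stays in $\mathcal C_1$ forever or stays there until it reaches $\mathcal K$. In free fall, $m\cdot\dot S$ decreases at rate $|m|^2$, so it is negative on $\mathcal K$ if $a$ is large. Lemma 5 then provides $\mathcal C$ and $x_1$.

A free fall is a quadratic polynomial in time plus an exponentially decaying term. We can therefore choose $R$ with $\mathcal C_1\cup\mathcal C\subset\{|x|<R\}$ such that the free fall from $x_1$ meets $|x|=R$ only at one time $t_0$, and has $D|x|>0$ and $q\ne0$ from then on. Fix $t_1>t_0$ at which $|q|>2R$.

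By Lemma 2, choose $\Gamma=\Gamma_k\subset\{|x|>2R\}$, with $k$ large, and a point $x_2\in\Gamma$ at which $|q|>2R$. Take $H_0$ from Lemma 4 and put $J=W_0+H_0$.

**Step 2: a connecting trajectory.** For $q\ne0$, let $\pi(x)=(\eta,S,q/|q|)$. We construct a smooth trajectory $x(t)$, $0\le t\le T=t_1+1$, from $x_1$ to $x_2$ such that:

- (a) it is the free fall on $[0,t_0]$, and it has $\dot W_0>0$, $D|x|>0$ and $q\ne0$ on $[t_0,t_1]$;
- (b) $|q|>2R$ on $[t_1,T]$, and $\dot J(T)>0$;
- (c) $\pi\circ x$ is an injective immersion on $(t_0,T)$ that avoids $\pi(\Gamma)$.

Use the free fall on $[0,t_1]$. Prescribe the germ of $q$ at $T$ so that $\dot J(T)>0$, which is possible because $\partial J/\partial q\ne0$.

The $(\eta,S)$-subsystem is controllable with input $q$, so some smooth $\bar q$ on $[t_1,T]$ steers it to the required endpoint. As in convex integration [15], add to $\bar q$ a rapidly rotating vector of large constant length, so that $|q|>2R+1$. On two short end intervals, replace the result by uniformly bounded paths in the connected set $\{|q|>2R\}$ that match the prescribed germs. The endpoint error is arbitrarily small when the rotation is fast and the intervals are short. A small smooth correction of $q$, supported in the middle, removes it. This gives (a) and (b).

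For (c), perturb $\xi$ on $[t_0,T]$ by a small function that is flat at both ends. Such perturbations vary the states at two distinct interior times independently, and $\pi$ is a submersion onto a manifold of dimension $N-1\ge3$. A self-intersection of $\pi\circ x$, or an intersection with $\pi(\Gamma)$, thus imposes at least three conditions on two parameters. Failure of immersion requires $\dot\xi=0$, which imposes $n\ge2$ conditions on one parameter. By the theorems of Sard and Baire, a generic perturbation satisfies (c). Conditions (a) and (b) persist.

**Step 3: making $W$ increase along it.** Choose $t_0'\in(t_0,t_1)$ with $|x|<3R/2$ on $[0,t_0']$, and $T_1\in(t_1,T)$ with $\dot J>0$ on $[T_1,T]$. For large $c$ there is a smooth $\gamma\ge0$ on $[t_0',T]$ with
$$\gamma=0\ \text{ on }[t_0',t_1],\qquad \gamma=c+H_0\ \text{ on }[T_1,T],\qquad \dot W_0+\dot\gamma>0.$$

There is also a smooth, compactly supported $H\ge0$ on the target of $\pi$ such that $H(\pi(x(t)))=\gamma(t)$ on $[t_0',T]$ and $H=c+H_0$ near $\pi(\Gamma)$. To obtain it, use $c+H_0$ on a neighborhood of $\pi(\Gamma)$ that misses $\pi(x([t_0',T_1]))$. Elsewhere along the trajectory, use nonnegative local extensions of $\gamma$, which exist by (c). Combine these functions by a partition of unity.

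Let $h$ be smooth and nondecreasing, equal to $0$ on $(-\infty,3/2]$ and to $1$ on $[2,\infty)$. Choose $r>0$ with $2r<\min|q|$ on $\Gamma\cup x([t_1,T])$. For large $R'$, define
$$\widetilde W=W+h\Big(\frac{|x|}{R}\Big)\,h\Big(\frac{|q|}{r}\Big)\Big(1-h\Big(\frac{|q|}{R'}\Big)\Big)\,H\circ\pi .$$
The added term is smooth and compactly supported in $\{|x|>R,\ q\ne0\}$, where $W=W_0$. By construction, $\widetilde W=c+J$ near $\Gamma$, and $\widetilde W$ has positive derivative along the trajectory.

Along a ray in $q$, the function $H\circ\pi$ is constant and the first two cutoff factors are nondecreasing. The third factor contributes $O(1/R')$, and only where $|q|\ge R'$. The radial derivative of $W_0$ is $|q|$. For large $R'$, it follows that $\partial\widetilde W/\partial q\ne0$ on the support of $\widetilde W-W$.

Now glue the following feedbacks:

- $u$ on $\{|x|<R\}$;
- local extensions of the trajectory's input near its remaining points;
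- inputs that increase $\widetilde W$ near the other points of the support of $\widetilde W-W$;
- $u_0$ elsewhere.

The trajectory is embedded because $\widetilde W$ increases along it, so the local extensions exist. Choose the cover so that only the first two kinds of set meet the trajectory, and only the first meets $\mathcal C_1\cup\mathcal C$. The resulting feedback $\tilde u$ generates the trajectory and equals $u$ near $\mathcal C_1\cup\mathcal C$. The pair $(\widetilde W,\tilde u)$ is a stage with the old traps.

**Step 4: closing the trap.** Use the coordinates of Lemma 4 with $\mu=0$. As $t\uparrow T$, the trajectory has $\theta\uparrow0$ with positive slope, and $Q=O((T-t)^2)$. For small $\delta$, it therefore meets the level $\widetilde W=c-\delta$ in the interior of the bottom of
$$\mathcal T=\{|\theta|\le\delta,\ Q\le\lambda\delta/2\}.$$

Blend the local feedback into $\tilde u$, using a cutoff equal to one near $\mathcal T$ and supported in a thin neighborhood of $\mathcal T$. The local feedback has $\dot\theta=\theta^2+Q$, so $\widetilde W$ still has positive derivative outside $\Gamma$ and the old traps. If the neighborhood is thin enough, the estimate for smoothing a switch shows that the solution from $x_1$ still enters through the interior of the bottom.

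Now let $\mu>0$ be small. With the same cutoff, blend the $\mu$-dependent local feedback into $\tilde u$, and blend the $\mu$-dependent function $c+\theta$ into $\widetilde W$. Call the resulting function $W'$. Everything depends smoothly on $\mu$, so the following statements hold for small $\mu$.

- The set $\mathcal T$, taken in the new coordinates, is a trap. Its laps are close to $\Gamma$, so they satisfy (2) when $\rho\ge4$.
- Outside the interior of $\mathcal T$, we have $\dot W'>0$ on the support of the cutoff. This follows from (6) where the cutoff is identically one, and from compactness on the rest.
- The solution from $x_1$ enters through the interior of the bottom, since this crossing is transversal.

The new range of $W'$ lies above $b$, while the old traps lie below $a$. We therefore have a stage.

By transversality, all solutions from a compact neighborhood $\mathcal V$ of $x_1$ enter through the bottom within a bounded time. By Lemma 3 they remain in $\mathcal T$. Finally, replace $u_0$ on $\mathcal C\cap\{a\le W_0\le b\}$ by the feedback that Lemma 5 provides for this $\mathcal V$. There $W'=W_0$, so the result is again a stage, and solutions above level $b$ are unaffected.

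Every solution from $\mathcal B$ now either stays in $\mathcal C_1$, or passes through $\mathcal K$, $\mathcal C$ and $\mathcal V$ into $\mathcal T$. Nothing has changed on $\mathcal B$. ∎

### E. Convergence Analysis

*Proof of Theorem 1.* Let stage $0$ be $(W_0,u_0)$. Apply Proposition 1 to stage $i$ and the ball $\mathcal B_i$ to obtain stage $i+1$. Choose $\mathcal B_{i+1}$ so that its interior contains $\{|x|\le i\}$ and all solutions of stage $i+1$ that start in $\mathcal B_i$.

All later stages agree with stage $i+1$ on $\mathcal B_{i+1}$. The feedbacks therefore converge to a smooth feedback, whose solutions from $\mathcal B_i$ are those of stage $i+1$. These solutions stay in a compact set. By Lemma 3, each ends in a trap and converges to one of its laps. The coordinate $w$ of that trap verifies Definition 1, and claim 4 is part of Definition 2.

By (6), the lap $\theta=-\sqrt\mu$ is exponentially stable. The lap $\theta=\sqrt\mu$ is a hyperbolic saddle whose stable manifold has codimension one. There are countably many saddles, which proves claim 1.

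In each trap, $\operatorname{dist}(\xi,\mathcal P)\le C\sqrt Q$, and $\sqrt Q$ decays at rate $\lambda$. This gives the estimate in claim 2 for every solution. Stage $1$ has only one trap, so by Lemma 3 the solutions from $\mathcal B_0$ enter it for good within a common time. Hence the constant is bounded on $\mathcal B_0$.

Solutions from $\mathcal B_i$ make at most $i+1$ visits to traps. Each visit contributes a uniformly bounded amount to the integral in claim 3, and so does the bounded time spent outside the traps. ∎

## IV. LOWER BOUNDS

### A. The Relative Degree

**Proposition 2 (Forced Equilibrium).** *Suppose all solutions of (1) under a smooth feedback are bounded and satisfy $\operatorname{dist}(\xi,\mathcal P)\to0$. Suppose also that either $\rho=1$, or the feedback bounds $j\ge1$ derivatives and $\rho\le j+2$. Then the closed loop has an equilibrium.*

*Proof.* By Lemma 1, it suffices to find one compact set that meets every $\omega$-limit set, since a compact neighborhood of it then meets every forward orbit. If $\rho=1$ or $\rho\le j+1$, the limit sets are uniformly bounded and we are done.

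Let $\rho=j+2$, and take a solution contained in a limit set. It satisfies $\xi(t)\in\mathcal P$ and $|\xi^{(i)}|\le M$ for $1\le i\le j$. If $\dot\xi,\dots,\xi^{(\rho-1)}$ vanish simultaneously at some time, the state then lies in the compact set $\mathcal P\times\{0\}$.

Otherwise, at every time the first nonzero derivative is tangent to exactly one branch of $\mathcal P$, and the solution stays on that branch nearby. Hence $\xi=f(w)$ for a smooth $w$. By (5), $|w^{(i)}|\le M'$ for $1\le i\le j$, where $M'$ depends only on $M$ and $f$. The mean value theorem gives a time in $[0,1]$ at which $|w^{(j+1)}|\le2M'$. At that time, (5) bounds the entire state in terms of $M$ and $f$. ∎

Together with Theorem 1, this gives the classification.

**Theorem 2 (Sharp Thresholds).** *For (1) and $\mathcal P$ as in Section II, a smooth memoryless feedback that follows $\mathcal P$ globally exists if and only if $\rho\ge2$. Moreover:*

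1. *given $0<v_-<v_+<\infty$, it can be chosen so that every solution eventually has $|\dot\xi|\in[v_-,v_+]$ if and only if $\rho\ge4$;*
2. *given $j\ge1$, it can be chosen to bound $j$ derivatives if and only if $\rho\ge j+3$.*

*Proof.* Necessity is Proposition 2, with $j=1$ for the speed interval. Sufficiency follows from Theorem 1 and (5), with $v_0$ the midpoint of the interval and $\varepsilon$ less than half its length. ∎

**Remark 1 (Exact Speed).** The speed interval cannot shrink to a point, whatever $\rho$ is. If all solutions are bounded, approach $\mathcal P$ and have $|\dot\xi|\to v_0>0$, then every limit set lies in the two orbits $\xi=f(\pm v_0t)$. Lemma 1 then gives an equilibrium, which is a contradiction.

**Remark 2 (The Reference Hierarchy).** Under FGC with a field $\chi$ on $\mathbb R^n$, the set on which the error chain vanishes is invariant and carries the dynamics $\dot\xi=\chi(\xi)$. By the case $\rho=1$, no such law follows a closed path globally. Removing the virtual coordinate therefore requires leaving the cascade structure of [1].

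### B. Uniformity

With the virtual coordinate, the exponential estimate of [1] is uniform on every bounded set of initial states. Theorem 1 gives this on one prescribed ball, and gives a uniform integral estimate on the others. Full uniformity is impossible without memory.

**Proposition 3 (Late Excursions).** *Suppose a smooth feedback follows $\mathcal P$ globally. There are a ball $\mathcal B\subset\mathbb R^N$ and a neighborhood $\mathcal U$ of $\mathcal P$ such that, at every time $t\ge0$, some solution from $\mathcal B$ has $\xi(t)\notin\mathcal U$. If $n=2$, then for every point $\xi_*\notin\mathcal P$ about which $f$ has nonzero winding number, and every $t\ge0$, some solution from $\mathcal B$ has $\xi(t)=\xi_*$.*

*Proof.* Choose a continuous map $\vartheta:\mathcal U\to S^1$ on a neighborhood of $\mathcal P$ such that $\vartheta\circ f$ has nonzero degree. For instance, wrap one arc without crossings around $S^1$, send the rest of $\mathcal P$ to a point, and extend. For the planar claim, take $\mathcal U=\mathbb R^2\setminus\{\xi_*\}$ and $\vartheta=\arg(\xi-\xi_*)$.

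Let $\mathcal B$ contain the forward orbit of one solution $x(\cdot)$. Suppose all solutions from $\mathcal B$ have their position in $\mathcal U$ at time $t$. The map that sends an initial state in $\mathcal B$ to $\vartheta(\xi(t))$ then has a continuous real lift, which is bounded. Evaluating it at $x(s)$ gives a bounded lift of $s\mapsto\vartheta(\xi(t+s))$ along the chosen solution. This contradicts $\xi-f(w)\to0$ with $w\to\infty$. ∎

## V. EXAMPLES

The following cases illustrate the theorems analytically.

### A. Circle and Figure-Eight

Consider a planar double integrator with any smooth drift. The circle and the figure-eight $(\sin w,\ \sin w\cos w)$ used in [1] both satisfy our assumptions after reparameterization. For either curve, a smooth function of position and velocity makes every solution converge to the path and traverse it. The limit speeds of any such law, taken over all initial states, are unbounded.

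For a circle of radius $R$, Proposition 3 shows that the worst path error over a suitable ball of initial states is at least $R$ at every time. Under the feedback of Theorem 1, the integrated error over the same ball is nevertheless bounded.

### B. Snap-Controlled Motion

For $\rho=4$, the laps in (4) are $w=v_0t+\omega^{-3/2}\sin\omega t$. Their speed ripple is $\omega^{-1/2}$, while their tangential acceleration and jerk have amplitudes $\omega^{1/2}$ and $\omega^{3/2}$. These two derivatives are in quadrature, so the whole lap stays far from the origin although its speed is almost constant. With $\rho=3$, only the acceleration is available for this purpose, and it must pass through zero. This explains the threshold four.

Theorem 2 also shows that, for $\rho=4$, the limit accelerations of any globally following law are unbounded over all initial states. The example concerns the linearized snap model. A physical quadrotor has a singular decoupling matrix at zero thrust and is not covered.

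## VI. CONCLUSION

For globally linearizable flat systems with at least two outputs, a smooth closed path without self-tangencies can be followed from every state without a virtual coordinate exactly when $\rho\ge2$. With bounded solutions, a prescribed speed interval is achievable exactly when $\rho\ge4$, and a common ultimate bound on $j\ge1$ derivatives exactly when $\rho\ge j+3$. The virtual coordinate of FGC is thus unnecessary for global convergence to the path. It does provide two properties that no such memoryless law has: an ultimate bound on the full physical state, and convergence that is uniform on all bounded sets.
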